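\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Rp}{\mathbb R_+}
\newcommand{\PP}{\mathbb P}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}

\title{Kaminsky Type Functional Equations with Arbitrary Time Changes:\\ Classification of the Bivariate Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mulinacci and Ricci (2025) solved the strong and weak bivariate functional equations in which the survival function of the residual lifetimes is a distortion of the initial one. This paper solves the same equations when each of the two time scales may also be changed, in a way that depends arbitrarily on the threshold. We assume only that the joint survival function is positive and has continuous, strictly decreasing marginals. The strong equation holds exactly when the survival copula is Archimedean. For the weak equation, if every positive time separates the two deaths with positive probability, the solutions form three families: the Mulinacci--Ricci solutions up to a common time change, the Archimedean models with arbitrary marginals, and distorted Marshall--Olkin models in which the common shock acts on one life with a delay. The remaining solutions either have equal lifetimes or are ordinal sums of mutually equivalent members of these families, indexed by a countable ordinal $\omega^\gamma$. As a consequence, we determine all the models whose residual lifetimes have full marginal supports and a copula that is a distortion of the initial one.
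\end{abstract}

\noindent\textbf{Keywords:} Lack-of-Memory Properties; Functional Equations; Residual Lifetimes; Time Changes; Distorted Copulas

\section{Introduction}

The weak bivariate lack-of-memory property of Marshall and Olkin (1967) is the functional equation
\begin{equation}\label{LMP}
\bar G(x+t,y+t)=\bar G(x,y)\,\bar G(t,t),\qquad x,y,t\ge0 .
\end{equation}
It says that two lives that have both reached age $t$ are as good as new. In the strong version the two ages may differ. Kaminsky (1983), for one life, and Marshall and Olkin (2015), for two, introduced aging by letting the residual survival function be a power of the initial one. Mulinacci and Ricci (2025) replaced the power by an arbitrary {\it distortion}, that is, an increasing bijection of $[0,1]$:
\begin{equation}\label{MR}
\frac{\bar F(x+s,y+t)}{\bar F(s,t)}=d_{s,t}\big(\bar F(x,y)\big),
\qquad\qquad
\frac{\bar F(x+t,y+t)}{\bar F(t,t)}=d_{t}\big(\bar F(x,y)\big).
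\end{equation}
Their main result (Propositions 3.1 and 3.2 there) solves both equations. The solutions of the first are the functions $\bar H(x+ay)$, with $\bar H$ a convex survival function, which are studied in Genest and Kolev (2021). The solutions of the second are the pseudo weak lack-of-memory distributions of Ricci (2024), namely the survival functions $h(\bar G(x,y))$ where $h$ is a distortion and $\bar G$ solves (\ref{LMP}).

Another line of work acts on time instead of probability. Muliere and Scarsini (1987) replace the sum in (\ref{LMP}) by an associative operation. This amounts to one fixed {\it time change}, that is, an increasing bijection of $\Rp=[0,\infty)$, common to both lives. If the time changes may depend on the life and on the threshold, and there is no distortion, one asks that conditioning leave the copula unchanged. That problem is studied in Oakes (2005), where it leads to the Clayton family, and in Charpentier and Juri (2006). It is also known that conditioning turns an Archimedean copula into another Archimedean copula (see Hofert, 2021).
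\vskip 0.3cm

In this paper we allow both kinds of transformation. We consider the {\it strong equation}
\begin{equation}\label{strong}
\frac{\bar F(x+s,y+t)}{\bar F(s,t)}=d_{s,t}\Big(\bar F\big(a_{s,t}(x),b_{s,t}(y)\big)\Big),\qquad x,y,s,t\ge0,
\end{equation}
and the {\it weak equation}
\begin{equation}\label{weak}
\frac{\bar F(x+t,y+t)}{\bar F(t,t)}=d_{t}\Big(\bar F\big(a_{t}(x),b_{t}(y)\big)\Big),\qquad x,y,t\ge0 .
\end{equation}
The distortions $d$ and the time changes $a,b$ are unknown. Their dependence on the thresholds is not required to be measurable or to obey any semigroup law. The survival function $\bar F$ of $(X,Y)$ is only assumed to be positive, with continuous and strictly decreasing marginals. The equations (\ref{MR}) are the case in which all time changes are the identity.

Three families appear in the answer. Below, $A$ and $B$ are time changes and $\psi:\Rp\to(0,1]$ is a convex decreasing bijection.
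\begin{itemize}
\item {\it Type I.} For a distortion $h$ and a function $\bar G:\Rp^2\to(0,1]$ satisfying (\ref{LMP}),
\begin{equation}\label{typeI}
\bar F(x,y)=h\big(\bar G(A(x),A(y))\big).
\end{equation}
\item {\it Type II} (Archimedean survival copula, arbitrary marginals):
\begin{equation}\label{typeII}
\bar F(x,y)=\psi\big(A(x)+B(y)\big).
\end{equation}
\item {\it Type III} (delayed common shock). Possibly after exchanging the two lives,
\begin{equation}\label{typeIII}
\bar F(x,y)=\psi\big(\lambda_1A(x)+\lambda_2B(y)+\lambda_0\max\{A(x)-1,\,B(y)\}\big),
\end{equation}
where $\lambda_0,\lambda_1>0$, $\lambda_2\ge0$, and $A(t)<B(t)+1$ for all $t\ge0$.
\end{itemize}
We call $t>0$ a {\it cut} if $\PP(\min(X,Y)\le t<\max(X,Y))=0$. Our main results are the following.
\begin{enumerate}
\item The solutions of (\ref{strong}) are exactly the survival functions of type II (Proposition \ref{P_strong}).
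\item A survival function without cuts solves (\ref{weak}) if and only if it is of type I, II or III (Proposition \ref{P_weak}).
\item A survival function with cuts solves (\ref{weak}) if and only if either $X=Y$ almost surely, or it is an ordinal sum of mutually equivalent solutions without cuts, of countable order type $\omega^\gamma$ with $\gamma\ge1$ (Proposition \ref{P_cuts}).
\end{enumerate}

The equations (\ref{MR}) are solved by restricting them to an axis or to the diagonal, which identifies the distortion. This fails for (\ref{strong}) and (\ref{weak}): the distortion need not be unique, and $(a_t,b_t)$ need not preserve the diagonal. We study instead the semigroup of all maps of the quadrant onto a subquadrant that preserve the vertical lines, the horizontal lines and the level sets of $\bar F$. The smooth local model for this is Cartan's theorem that a non-flat planar 3-web has at most one independent infinitesimal symmetry (Cartan, 1908; see also Agafonov, 2015). That theorem does not apply here, because our data are only continuous; type III, for instance, is not smooth. We borrow two classical devices: repeated halving from the theory of functional equations (Acz\'el, 1966), and the construction of one-parameter groups from powers of small elements (Montgomery and Zippin, 1955).

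Section \ref{S_prel} sets up the notation. Section \ref{S_sim} studies the semigroup attached to a solution. Section \ref{S_main} solves the strong and the weak equation. Section \ref{S_dep} translates the results in terms of copulas, and Section \ref{S_concl} contains final comments.

\section{Preliminaries and notation}\label{S_prel}

Throughout, $X$ and $Y$ are positive random variables and $\bar F(x,y)=\PP(X>x,Y>y)$. As in Mulinacci and Ricci (2025), the marginal survival functions $\bar F_1,\bar F_2$ are continuous and strictly decreasing on $\Rp$. We also require $\bar F>0$, so that the residual lifetimes are defined. We put $\varphi=-\log\bar F$ and denote the survival copula by $C$. Points of $\Rp^2$ are ordered coordinatewise, and $Q_p=\{q:q\ge p\}$.

A {\it similarity} is a triple $g=(\alpha,\beta,\delta)$ of continuous, strictly increasing and unbounded maps of $\Rp$ into itself such that
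\begin{equation}\label{sim}
\varphi(\alpha(x),\beta(y))=\delta(\varphi(x,y)),\qquad x,y\ge0 .
\end{equation}
We write $g(x,y)=(\alpha(x),\beta(y))$ and call $g(0,0)$ the {\it vertex} of $g$. The similarities form a semigroup $\cS$ under composition. We give $\cS$ the topology of locally uniform convergence, which is metrizable, has a countable base and makes composition continuous. The set of all vertices is denoted by $\cV$, and the group of similarities with vertex $(0,0)$ by $\cK$.

The substitution
$$\alpha=s+a^{-1},\qquad\beta=t+b^{-1},\qquad\delta(z)=\varphi(s,t)-\log d(e^{-z})$$
shows that (\ref{strong}) can be satisfied at a given $(s,t)$ if and only if $(s,t)\in\cV$. Thus the strong equation says that $\cV=\Rp^2$, and the weak one says that $\cV$ contains the diagonal. Two facts follow directly from (\ref{sim}).
\begin{itemize}
\item[(V1)] If $g,k\in\cS$ and $g(0,0)\le k(0,0)$, then $g^{-1}k\in\cS$. Hence $g(\cV)=\cV\cap Q_{g(0,0)}$.
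\item[(V2)] If $(s,t)\in\cV$, then $\varphi(\cdot,t)$ is strictly increasing on $[s,\infty)$ and $\varphi(s,\cdot)$ is strictly increasing on $[t,\infty)$.
\end{itemize}

A {\it flow} is a continuous map $r\mapsto\xi_r=(\alpha_r,\beta_r,\delta_r)$ from $\Rp$ to $\cS$ with $\xi_0=\id$ and $\xi_{r+s}=\xi_r\xi_s$. The iterates of a point under an increasing map form a monotone sequence. Therefore $r\mapsto\alpha_r(x)$ is monotone, and a point fixed by $\alpha_r$ for one $r>0$ is fixed for all $r$. The same holds for the other two components.

We say that $\varphi$ is {\it additive} on a rectangle if $Z(\varphi(x,y))=A(x)+B(y)$ there, for some continuous and strictly increasing functions $A,B,Z$. A similarity carries this property from a rectangle to its image and back. By a {\it homothety} we mean a map $q\mapsto cq+q_0$ of the plane with $c>0$; translations are included.

Besides standard theorems of real analysis and topology, we use two known results.
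\begin{itemize}
\item {\it Pexider's equation} (Acz\'el, 1966). On a non-degenerate rectangle, an additive representation $(A,B,Z)$ is unique up to the changes $(cA+a,\,cB+b,\,cZ+a+b)$, with constants $c>0$ and $a,b\in\mathbb R$.
\item {\it Ling's theorem} (Ling, 1965; Nelsen, 2006, Section 4.1). If a copula $C$ is associative and $0<C(u,u)<u$ on $(0,1)$, then $C(u,v)=\psi(\psi^{-1}(u)+\psi^{-1}(v))$ for a convex decreasing bijection $\psi:\Rp\to(0,1]$.
\end{itemize}

\section{The similarities of a solution}\label{S_sim}

In this Section $\bar F$ satisfies the weak equation (\ref{weak}). For each $t\ge0$ we choose a similarity $g_t$ with vertex $(t,t)$. By (V2),
\begin{equation}\label{mono}
\varphi\text{ is strictly increasing in }x\text{ on }\{x\ge y\}\text{ and in }y\text{ on }\{y\ge x\}.
\end{equation}
In particular, $\varphi$ increases strictly when both its arguments do.

\subsection{Monotonicity and cuts}

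\begin{lemma}\label{L_strict}
If $\PP(X<Y)>0$, there is $\varepsilon>0$ such that $\varphi(\cdot,y)$ is strictly increasing on $\Rp$ for every $y\le\varepsilon$. If in addition $\PP(Y<X)=0$, then $\cV$ is the diagonal.
\end{lemma}

\begin{proof}
For $x<x'$, the inequality $\varphi(x,y)<\varphi(x',y)$ means $\PP(x<X\le x',Y>y)>0$, so it persists when $y$ is decreased. Let
$$T_n=\{t\ge0:\ \varphi(x,t+1/n)>\varphi(t,t+1/n)\text{ for all }x>t\}.$$
Applying $g_t$, we see that $t\in\bigcup_nT_n$ if and only if $0\in\bigcup_nT_n$.

Suppose that the union is empty, and fix $y>0$. For each $t<y$ there is $x_t>t$ with $\PP(t<X\le x_t,Y>y)=0$. The open intervals $(t,x_t)$ cover $[0,y)$ up to a countable set, because the intervals attached to uncovered points are disjoint. Countably many of them have the same union, and $X$ has no atoms. Hence $\PP(X<y<Y)=0$ for every $y$, contrary to the hypothesis.

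So $\bigcup_nT_n=\Rp$. By Baire's theorem some $T_n$ is dense in an interval $[t_0,t_1]$ with $0<t_1-t_0<1/n$. Then $\varphi(\cdot,t_1)$ is strictly increasing on $[t_0,t_1]$, and so on $[t_0,\infty)$ by (\ref{mono}). Pulling back by $g_{t_0}$ gives the first claim.

Now let $\PP(Y<X)=0$, so that $\varphi(x,\cdot)$ is constant on $[0,x]$ for every $x$. Let $(\alpha,\beta,\delta)$ be a similarity with vertex $(s,t)$. By (V2), $t\ge s$. If $t>s$, choose $x>0$ with $\alpha(x)<t$. Then $\varphi(\alpha(x),\cdot)$ is strictly increasing on $[t,\infty)$, so $\varphi(x,\cdot)$ is strictly increasing on $\Rp$, a contradiction.
\end{proof}

Let $E$ consist of $0$ and the cuts. Then $E=\{t:\varphi(t,0)=\varphi(0,t)=\varphi(t,t)\}$, so $E$ is closed. We call $(x,y)$ a {\it corner} if $\varphi(x',y)=\varphi(x,y')=\varphi(x,y)$ for some $0\le x'<x$ and $0\le y'<y$.

\begin{lemma}\label{L_cuts}
Let $\PP(X\ne Y)>0$. The corners are exactly the points $(t,t)$ with $t$ a cut. If cuts exist, then $E$ is well ordered and unbounded, and each of the first two components of $g_s$ maps $E\setminus\{0\}$ onto $E\cap(s,\infty)$.
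\end{lemma}

\begin{proof}
By (\ref{mono}), corners lie on the diagonal. Let $\Lambda$ be the set of $t$ such that $(t,t)$ is a corner. Every cut belongs to $\Lambda$, so we may assume $\Lambda\ne\emptyset$. The similarity $g_s$ maps the corners onto the corners in the interior of $Q_{(s,s)}$. Hence its first two components map $\Lambda$ onto $\Lambda\cap(s,\infty)$, and $\Lambda$ is unbounded.

By Lemma \ref{L_strict}, or its symmetric version, $\Lambda$ misses an interval $(0,\varepsilon)$. It therefore misses an interval $(s,s+\varepsilon_s)$ for every $s$, and so it is well ordered. Put $\nu(s)=\min(\Lambda\cap(s,\infty))$. Since $g_s(\nu(0),\nu(0))=(\nu(s),\nu(s))$, the relation
$$\varphi(\nu(s),s)=\varphi(s,\nu(s))=\varphi(\nu(s),\nu(s))$$
holds for all $s$ or for none. It holds for $s$ slightly smaller than $\nu(0)$, by the definition of a corner. Thus $\PP(s<\min(X,Y)\le\nu(s)<\max(X,Y))=0$ for all $s$, and consequently $s\in E$ implies $\nu(s)\in E$.

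Given $t\in\Lambda$, let $s=\max(E\cap[0,t])$. If $s<t$, then $\nu(s)\in E\cap(s,t]$, which is impossible. So $t$ is a cut.
\end{proof}

\subsection{Rigidity and flows}

{\it In the rest of this Section $\bar F$ has no cuts.} Then $\PP(X\neq Y)>0$ and there are no corners. By symmetry we may assume $\PP(X<Y)>0$.

Let $p=(s,t)$ satisfy the conclusion of (V2), and put $e_p=\varphi(p)$. The formula
$$\varphi(x,t)\circ_p\varphi(s,y)=\varphi(x,y),\qquad (x,y)\in Q_p,$$
defines a continuous non-decreasing operation on $[e_p,\infty)$ with neutral element $e_p$. By (\ref{mono}), $D_p(u)=u\circ_pu$ is an increasing bijection of $[e_p,\infty)$. Moreover $D_p(u)>u$ for $u>e_p$, since equality would produce a corner. Hence, for $u>e_p$,
\begin{equation}\label{doubling}
D_p^{n}(u)\to\infty\quad\text{and}\quad D_p^{-n}(u)\to e_p\qquad(n\to\infty).
\end{equation}
At the origin we write $\circ$ and $D$. If $(\alpha,\beta,\delta)\in\cS$ has vertex $p$, then (\ref{sim}) gives
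\begin{equation}\label{hom}
\delta(\varphi(x,0))=\varphi(\alpha(x),t),\qquad\delta(\varphi(0,y))=\varphi(s,\beta(y)),\qquad
\delta(u\circ v)=\delta(u)\circ_p\delta(v).
\end{equation}

We call $p$ {\it regular} if it satisfies the conclusion of (V2) and there is $r_p>e_p$ such that
\begin{equation}\label{regular}
u\circ_pv>v\qquad\text{for all }u>e_p\text{ and }e_p\le v<r_p .
\end{equation}
The origin is regular by Lemma \ref{L_strict}, and so is every point of $\cV$ by (\ref{hom}). If $\PP(Y<X)=0$, then $\cV$ is closed. If $\PP(Y<X)>0$, then Lemma \ref{L_strict} applies to both variables and all points near the origin are regular. In both cases we can fix $\rho\in(0,\frac12)$ such that $\varphi(\rho,\rho)<\frac12$ and every point of $\overline{\cV}\cap[0,\rho]^2$ is regular. We set
$$|g|=\alpha(0)+\beta(0)+|\delta(1)-1|,\qquad\cU=\{g\in\cS:|g|\le\rho\}.$$

\begin{lemma}\label{L_rigid}
\begin{enumerate}
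\item If $g=(\alpha,\beta,\delta)\in\cK$ and $\delta$ has a positive fixed point, then $g=\id$.
\item Two similarities that agree on some quadrant $Q_{(T,T)}$ are equal.
\item $\cU$ is compact.
\end{enumerate}
\end{lemma}

\begin{proof}
{\it 1.} The set $\Phi$ of fixed points of $\delta$ is closed and is stable under $\circ$, $D$ and $D^{-1}$. By (\ref{doubling}) it has arbitrarily small and arbitrarily large positive elements. If $\Phi\neq\Rp$, its complement has a component $(v,w)$ with $v,w\in\Phi$. Applying a power of $D^{-1}$, we may take $v$ so small that (\ref{regular}) holds for it. Then $u\circ v\in\Phi\cap(v,w)$ for small positive $u\in\Phi$, a contradiction. So $\delta=\id$, and $g=\id$ by (\ref{hom}).
\smallskip

{\it 2.} Let $T$ be the least number such that $g=k$ on $Q_{(T,T)}$, and suppose $T>0$. The triple $(\alpha,\beta,\delta)=k^{-1}g$ is defined and satisfies (\ref{sim}) on a slightly larger quadrant. Also, $\alpha=\beta=\id$ on $[T,\infty)$ and $\delta=\id$ on $[z,\infty)$, where $z=\varphi(T,T)$. Since $(T,T)$ is not a corner, either $\varphi(x,T)<z$ for all $x<T$, or $\varphi(T,y)<z$ for all $y<T$. We treat the first case; the second is symmetric.

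For $y>T$ close to $T$, let $x(y)=\max\{x:\varphi(x,y)\le z\}$. Then $x(y)<T$, and $x(y)\to T$ as $y\downarrow T$. As $\beta$ fixes $y$ and $\delta$ fixes $z$, we have $\alpha(x)\le x(y)$ if and only if $x\le x(y)$. So $\alpha$ fixes $x(y)$, and it has fixed points below $T$ arbitrarily close to $T$.

Let $x_1$ be one of them. Applying (\ref{sim}) at $(x_1,y)$ with $y\ge T$ shows that $\delta=\id$ on $[\varphi(x_1,T),\infty)$. Since $\varphi(x_1,T)<z$, there is a fixed point $x_2<T$ of $\alpha$ with $\varphi(x_2,x_2)\ge\varphi(x_1,T)$. For $y>x_2$ we get $\varphi(x_2,\beta(y))=\varphi(x_2,y)$, so $\beta=\id$ on $[x_2,\infty)$ by (\ref{mono}). For $x>x_2$ we then get $\varphi(\alpha(x),x_2)=\varphi(x,x_2)$, so $\alpha=\id$ on $[x_2,\infty)$. This contradicts the choice of $T$.
\smallskip

{\it 3.} By Helly's theorem, any sequence in $\cU$ has a subsequence converging pointwise to a triple $(\alpha,\beta,\delta)$ of non-decreasing maps with values in $[0,\infty]$. The function $\varphi$ extends continuously to $[0,\infty]^2$, with value $\infty$ when an argument is infinite, so the limit satisfies (\ref{sim}). The point $p=(\alpha(0),\beta(0))$ is regular, and $\delta(0)=e_p<\delta(1)<\infty$.

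If $\delta(u)$ and $\delta(v)$ are finite, then so is $\delta(u\circ v)$, and (\ref{hom}) holds. By (\ref{doubling}), $\delta$ is thus finite everywhere, and $\delta D^n=D_p^n\delta$ for all $n\in\mathbb Z$. It follows that $\delta$ is unbounded, that $\delta(0+)=e_p$, and that $\delta(u)>e_p$ for $u>0$. The same identity shows that it suffices to prove continuity and strict monotonicity at small $v>0$. For such $v$, (\ref{regular}) applies both to $v$ at the origin and to $\delta(v)$ at $p$.

Given $u>0$, there is $v'<v$ with $u\circ v'>v$. Hence $\delta(v+)\le\delta(u)\circ_p\delta(v-)$, and letting $u\downarrow0$ gives $\delta(v+)=\delta(v-)$. Given $w>v$, there is $u>0$ with $u\circ v\le w$. Hence $\delta(w)\ge\delta(u)\circ_p\delta(v)>\delta(v)$.

So $\delta$ is continuous, strictly increasing and unbounded, and by (\ref{hom}) so are $\alpha$ and $\beta$. The limit belongs to $\cU$. The convergence is locally uniform, because the maps are monotone and their limits are continuous.
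\end{proof}

\begin{lemma}\label{L_flow}
There is a non-trivial flow. If $\cV$ contains an initial segment of a coordinate axis, there is a non-trivial flow whose vertices lie on that axis.
\end{lemma}

\begin{proof}
For each set $O$ in a countable base of $\cS$, only countably many points of $\{t:g_t\in O\}$ are isolated from the right. Choosing $t$ outside all these countable sets, we find $t_n>t$ with $g_{t_n}\to g_t$. By (V1), $k_n=g_t^{-1}g_{t_n}$ is a similarity, $k_n\neq\id$, and $k_n\to\id$. For the second claim we do the same with similarities whose vertices run through the given segment. The vertices of the $k_n$, of their powers and of the limits of these powers then lie on the axis.

For any $k\in\cS$, the components of $k^j$ are pointwise monotone in $j$, and $|k^j|$ is non-decreasing. If all the powers $k^j$ are in $\cU$, they converge to some $k_\infty\in\cU$ with $k_\infty k=k_\infty$, and so $k=\id$. Hence there is a largest $N_n$ such that $k_n^{N_n}\in\cU$.

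Fix a free ultrafilter on $\mathbb N$, and let $\xi_r$ be the limit of $k_n^{\lfloor rN_n\rfloor}$ along it. This limit exists, because for an integer $m\ge r$ the sequence lies in the compact set of products of $m$ elements of $\cU$. Since $k_n\to\id$, we have $\xi_{r+s}=\xi_r\xi_s$ and $|\xi_1|=\rho$.

The components of $\xi_r$ are pointwise monotone in $r$. By compactness, the one-sided limits $\xi_{r\pm}$ exist in $\cS$. The element $\xi_{0+}$ is idempotent, so it is the identity. The relations $\xi_{r+}=\xi_r\xi_{0+}$ and $\xi_r=\xi_{r-}\xi_{0+}$ then give continuity.
\end{proof}

\begin{lemma}\label{L_dich}
Either $\bar F$ is of type I, or $\cV$ contains a square $[0,\varepsilon]^2$ with $\varepsilon>0$.
\end{lemma}

\begin{proof}
Assume that $\cV$ contains no such square. By (V1), $\cV$ has empty interior.

We first show that $\alpha_r=\beta_r$ for every flow $\xi_r=(\alpha_r,\beta_r,\delta_r)$. For $x\ge\alpha_r(0)$ and $0\le\sigma\le r$, the point $(x,\beta_\sigma\alpha_\sigma^{-1}(x))$ is the image of a diagonal point under $\xi_\sigma$, so it lies in $\cV$. By continuity in $\sigma$, $\cV$ contains the whole region between the diagonal and the graph of $\beta_r\alpha_r^{-1}$. This forces $\alpha_r=\beta_r$.

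Now take a non-trivial flow. If the maps $\alpha_r$ fixed two points $t_1<t_2$, then $g_{t_1}^{-1}\xi_rg_{t_1}$ would be the identity by part {\it 1} of Lemma \ref{L_rigid}, and $\xi_r$ would be the identity by part {\it 2}. So there is $t$ such that no $\alpha_r$ with $r>0$ has a fixed point in $[t,\infty)$. The sign of $\alpha_r(x)-x$ is constant for $r>0$ and $x\ge t$. According to this sign, we replace $\xi_r$ by $g_t^{-1}\xi_rg_t$ or by $g_t^{-1}\xi_r^{-1}g_t$. By (V1) this is again a flow, and it satisfies $\alpha_r(x)>x$ for all $x\ge0$ and $r>0$. As for every flow, $\beta_r=\alpha_r$.

The map $r\mapsto\alpha_r(0)$ is a time change, since a finite limit would be a fixed point. Let $A$ be its inverse and $\varphi_0(x,y)=\varphi(A^{-1}(x),A^{-1}(y))$. Then
$$\varphi_0(x+r,y+r)=\delta_r(\varphi_0(x,y)).$$
This is the weak equation in (\ref{MR}), and we conclude as in Mulinacci and Ricci (2025). Define $m=m(x,y)$ by $\varphi_0(m,m)=\varphi_0(x,y)$. Then $m(x+r,y+r)=m(x,y)+r$. Hence $\bar G=e^{-m}$ satisfies (\ref{LMP}), and (\ref{typeI}) holds with $h(e^{-z})=e^{-\varphi_0(z,z)}$.
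\end{proof}

\subsection{The case in which the vertices fill a square}

\begin{lemma}\label{L_arch}
If $\cV\supset[0,\varepsilon]^2$ and $\cK\ne\{\id\}$, then $\bar F$ is of type II.
\end{lemma}

\begin{proof}
Put $u_0=\bar F_1(\varepsilon)$ and $v_0=\bar F_2(\varepsilon)$. The function $C(\cdot,v_0)$ is Lipschitz and, by (V2), strictly increasing. So it has a positive derivative on a set $U_1\subset(u_0,1)$ of positive measure. Likewise $C(u_0,\cdot)$ has a positive derivative on a set $U_2\subset(v_0,1)$ of positive measure. By Rademacher's theorem, $C$ is differentiable at some point of $U_1\times U_2$. Both partial derivatives are positive there, because $C$ is 2-increasing. Let $p\in\cV$ be the corresponding point of the square. The operation $u*v=(e_p+u)\circ_p(e_p+v)-e_p$ then satisfies
\begin{equation}\label{tangent}
u*v=u+v+o(u+v),\qquad u,v\to0 .
\end{equation}

By (\ref{hom}), $*$ is isomorphic to $\circ$. By the hypothesis on $\cK$ and part {\it 1} of Lemma \ref{L_rigid}, $*$ has an increasing automorphism $f$ without positive fixed points. Replacing $f$ by its inverse if necessary, we have $f^m(u)\to0$ for every $u$.

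Suppose that $(u*v)*w$ and $u*(v*w)$ differ, and call them $L_-<L_+$ in increasing order. Let $M=\max(u,v,w)$, and let $H$ be the inverse of $u\mapsto u*u$. By (\ref{doubling}), there is $n$ with $H^n(M)*L_-<L_+$. Apply $f^m$ to this inequality, keeping $n$ fixed, and write $M_m=f^m(M)$. By (\ref{tangent}), as $m\to\infty$,
$$f^m(L_\pm)=f^m(u)+f^m(v)+f^m(w)+o(M_m),\qquad f^m(H^n(M))=H^n(M_m)=2^{-n}M_m+o(M_m).$$
The inequality becomes $2^{-n}M_m\le o(M_m)$, which is absurd. So $\circ$ is associative.

Since $C(e^{-u},e^{-v})=e^{-u\circ v}$, the copula $C$ is associative and $0<C(u,u)<u$ on $(0,1)$. Ling's theorem gives (\ref{typeII}) with $A=\psi^{-1}(\bar F_1)$ and $B=\psi^{-1}(\bar F_2)$.
\end{proof}

When $\cK=\{\id\}$, a similarity is determined by its vertex. In the next two proofs, $\xi$ and $\eta$ are non-trivial flows with vertices on the horizontal and on the vertical axis, respectively; they exist by Lemma \ref{L_flow}. Their vertices move strictly along the axes, so $(r,s)\mapsto\xi_r\eta_s$ is injective.

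\begin{lemma}\label{L_local}
If $\cV\supset[0,\varepsilon]^2$ and $\cK=\{\id\}$, then $\varphi$ is additive on some square $[0,\varepsilon']^2$.
\end{lemma}

\begin{proof}
We work near the origin, with small non-negative variables. Parametrize the axes so that $\xi_r(0,0)=(r,0)$ and $\eta_s(0,0)=(0,s)$. Then
$$\xi_r(x,y)=(x+r,\chi_r(y)),\qquad\eta_s(x,y)=(\theta_s(x),y+s),\qquad\chi_r(0)=\theta_s(0)=0 .$$
The relations $r'=\theta_s(r)$ and $s=\chi_{r'}(s')$ define a homeomorphism $(r,s)\leftrightarrow(r',s')$ between neighborhoods of the origin in $\Rp^2$, which is the identity on the axes. They say that $\eta_s\xi_r$ and $\xi_{r'}\eta_{s'}$ have the same vertex. These two similarities are therefore equal, which gives
\begin{equation}\label{commute}
\theta_s(r+x)-\theta_s(r)=\theta_{s'}(x),\qquad\chi_{r'}(s'+y)-\chi_{r'}(s')=\chi_r(y).
\end{equation}

{\it Step 1: differentiability.} Put $\lambda(s)=\lim_{x\downarrow0}\theta_s(x)/x$ whenever this limit exists in $[0,\infty]$. By (\ref{commute}), $\lambda(s')$ is the right derivative of $\theta_s$ at $r$. Monotone functions are differentiable almost everywhere. Applying this to $\theta_s$ and to its inverse, we find $s_1,s_2>0$ with $\lambda(s_1)<\infty$ and $\lambda(s_2)>0$. Since $\theta_s(x)$ is monotone in $s$,
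$$\min\{x,\theta_{s_2}(x)\}\le\theta_s(x)\le\max\{x,\theta_{s_1}(x)\}\qquad\text{for }s\le\min(s_1,s_2).$$
So $\log\lambda$ is bounded near $0$ wherever it is defined. It is defined on a dense set of small values, because each $\theta_s$ is differentiable at arbitrarily small $r$, and $s'\to s$ as $r\to0$.

By the chain rule, the set $\{s\ge0:0<\lambda(s)<\infty\}$ is closed under sums and non-negative differences, and $\log\lambda$ is additive on it. Hence $\lambda(s)=e^{c_2s}$ on this dense set, for a constant $c_2$. Monotonicity of $\theta_s(x)$ in $s$ extends both the existence of the limit and this formula to every $s$.

Thus $\theta_s$ has the continuous right derivative $e^{c_2s'}$ at $r$, so it is of class $C^1$. By symmetry, $\chi_{r'}$ has derivative $e^{c_1r}$ at $s'$, for a constant $c_1$. Both derivatives are jointly continuous in the point and the parameter.
\smallskip

{\it Step 2: the two flows.} As $s\downarrow0$, we have $s/s'=\chi_{r'}(s')/s'\to e^{c_1r}$, uniformly in $r$. Therefore
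$$\frac{\theta_s(x)-x}{s}=\int_0^x\frac{e^{c_2s'}-1}{s}\,dr\ \longrightarrow\ c_2\int_0^xe^{-c_1r}\,dr .$$
The symmetric formula holds for $\chi$. In the coordinates $\hat x=\int_0^xe^{c_1r}dr$ and $\hat y=\int_0^ye^{c_2s}ds$, the flows $\xi$ and $\eta$ are thus generated by the vector fields
$$(1+c_1\hat x,\ c_1\hat y)\qquad\text{and}\qquad(c_2\hat x,\ 1+c_2\hat y).$$
In particular, they act by homotheties.
\smallskip

{\it Step 3: the level curves.} By (V2), $\varphi$ is strictly increasing in both variables on $[0,\varepsilon]^2$, so its level sets there are strictly decreasing curves. Fix a point $q$ with small positive coordinates. The two vector fields are independent at $q$, so the points $\xi_r\eta_s(q)$, with $r,s$ small, cover an open set $O\subset[0,\varepsilon]^2$. Any two points of $O$ then have neighborhoods related by a homothety of the $(\hat x,\hat y)$-plane that preserves level curves.

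A monotone curve is differentiable somewhere. Hence all level curves are differentiable at all points of $O$, with one common slope. They are parallel straight lines, and $\varphi$ is additive on any small square in $O$. The lower left vertex of such a square is in $\cV$, and pulling back gives the claim.
\end{proof}

\begin{lemma}\label{L_delay}
If $\cV\supset[0,\varepsilon]^2$ and $\cK=\{\id\}$, then $\bar F$ is of type III and $\cV\ne\Rp^2$.
\end{lemma}

\begin{proof}
{\it Step 1: additivity around the diagonal.} Let $t>0$. By Lemma \ref{L_local}, $\varphi$ is additive on a rectangle $R$ with lower left vertex $(t,t)$. We extend this to a full neighborhood of $(t,t)$.

If $k,k'\in\cS$ and $k(t,t)=k'(t,t)$, then $kg_t=k'g_t$, and so $k=k'$ by part {\it 2} of Lemma \ref{L_rigid}. Thus $(r,s)\mapsto\xi_r\eta_s(t,t)$ is continuous and injective. By invariance of domain, it maps $(0,\infty)^2$ homeomorphically onto an open set. Put $k=\xi_1\eta_1$. We can then choose similarities $k_n\to k$ such that both coordinates of $k_n(t,t)$ are strictly smaller than those of $k(t,t)$. For large $n$, the rectangle $k_n(R)$ contains $k(t,t)$ in its interior, and $\varphi$ is additive on it. Pulling back by $k$, we find that $\varphi$ is additive on a neighborhood of $(t,t)$.

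Cover $\Rp$ by a chain of relatively open intervals $J_0,J_1,\dots$, in which only consecutive members overlap, such that $\varphi$ is additive on each $J_i^2$. By Pexider's equation, the representations can be normalized one after the other so as to agree on the overlaps. We obtain continuous, strictly increasing functions $A,B,Z$ on $\Rp$, vanishing at $0$, with
\begin{equation}\label{near}
Z(\varphi(x,y))=A(x)+B(y)\qquad\text{on }N=\textstyle\bigcup_iJ_i^2 .
\end{equation}

{\it Step 2: the flows in the coordinates $A,B,Z$.} Given $T$, for all small $r$ the map $\xi_r$ sends the segment $\{(t,t):t\le T\}$ into $N$. By Pexider's equation, near each point of this segment it acts as $(A,B,Z)\mapsto(cA+a,cB+b,cZ+a+b)$. By connectedness, the constants are those found at the origin. They form a continuous local one-parameter semigroup, with $b=0$ and $a>0$ for $r>0$. Since $T$ is arbitrary, after rescaling $r$ all orbits of $\xi$ solve the first system below. Likewise, all orbits of $\eta$ solve the second:
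\begin{equation}\label{fields}
(\dot A,\dot B,\dot Z)=(1+c_1A,\ c_1B,\ 1+c_1Z),\qquad(\dot A,\dot B,\dot Z)=(c_2A,\ 1+c_2B,\ 1+c_2Z).
\end{equation}
Here $c_1$ and $c_2$ are real constants.

Suppose that $A^*=\sup A$ is finite, and write $\xi_r=(\alpha_r,\beta_r,\delta_r)$. As $\alpha_r$ is unbounded, the corresponding affine map fixes $A^*$, so $1+c_1A^*=0$. Then $Z(\delta_r(0))=A(\alpha_r(0))\to A^*$ as $r\to\infty$. This gives $\alpha_r(0)\to\infty$, and so $\delta_r(0)=\varphi(\alpha_r(0),0)\to\infty$. Hence $\sup Z=A^*$, whereas (\ref{near}) gives $\sup Z=A^*+\sup B$. So $A$ is unbounded. The same holds for $B$, and hence for $Z$.
\smallskip

{\it Step 3: the form of $\varphi$.} We use $(A,B)\in\Rp^2$ as coordinates, and put
$$W=Z(\varphi)-A-B,\qquad L=1+c_1A+c_2B .$$
By (\ref{sim}) and (\ref{fields}), both $W$ and $L$ are multiplied by $e^{c_1r}$ under $\xi_r$ and by $e^{c_2s}$ under $\eta_s$. The determinant of the two planar vector fields is $L$. Hence $W/L$ is constant on each of the convex sets $\{L>0\}$ and $\{L<0\}$. Since $W=0$ near the origin, $W=\kappa\max(-L,0)$ for a constant $\kappa$.

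If $W$ vanished identically, the dilations of $(A,B,Z)$ would belong to $\cK$. So $\kappa\ne0$ and $L$ takes negative values. By (\ref{near}), $W$ vanishes around every point $(A(t),B(t))$, so $L>0$ at these points. Since $A(t),B(t)\to\infty$, one of $c_1,c_2$ is negative and the other is positive. Say $c_1<0<c_2$. Renaming $-c_1A$ and $c_2B$ as $A$ and $B$, and putting $\psi=\exp(-Z^{-1})$, we get
\begin{equation}\label{kink}
\bar F=\psi\big(\mu_1A+\mu_2B+\kappa\max\{A-B-1,0\}\big),\qquad\mu_1,\mu_2>0,\qquad A(t)<B(t)+1 .
\end{equation}
The dilations centered at a point $p$ of the line $A=B+1$ map $Q_p$ onto itself and act affinely on the argument of $\psi$. If $p$ were in $\cV$, they would be conjugate to non-trivial elements of $\cK$. So $\cV\ne\Rp^2$.
\smallskip

{\it Step 4: the constraints.} Monotonicity of $\bar F$ gives $-\mu_1\le\kappa\le\mu_2$. For $z\ge0$ and $0<\tau\le\mu_1$, the rectangle $[0,\tau/\mu_1]\times[z/\mu_2,(z+\tau)/\mu_2]$ has probability $\psi(z)-2\psi(z+\tau)+\psi(z+2\tau)$. So $\psi$ is convex. Being strictly decreasing, it has a finite negative right derivative $\psi'_+(\mu_1)$. The square $[1,1+\tau]\times[0,\tau]$ has probability $-\kappa\psi'_+(\mu_1)\tau+o(\tau)$, so $\kappa>0$. Now (\ref{kink}) is (\ref{typeIII}) with $\lambda_0=\kappa$, $\lambda_1=\mu_1$ and $\lambda_2=\mu_2-\kappa$.
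\end{proof}

\section{Kaminsky-type functional equations with time changes}\label{S_main}

We can now solve (\ref{strong}) and (\ref{weak}). All survival functions in the statements satisfy the assumptions of Section \ref{S_prel}: they are positive, with continuous and strictly decreasing marginals.

\subsection{The strong bivariate functional equation}

\begin{proposition}\label{P_strong}
A bivariate survival function $\bar F$ satisfies (\ref{strong}) if and only if it is of type II. In this case the admissible time changes and distortions are exactly
\begin{equation}\label{ab}
a_{s,t}(x)=A^{-1}\Big(\frac{A(x+s)-A(s)}c\Big),\qquad b_{s,t}(y)=B^{-1}\Big(\frac{B(y+t)-B(t)}c\Big),
\end{equation}
\begin{equation}\label{d}
d_{s,t}(u)=\frac{\psi\big(z+c\,\psi^{-1}(u)\big)}{\psi(z)},\qquad z=\psi^{-1}(\bar F(s,t)),
\end{equation}
where $c=c(s,t)>0$ is arbitrary.
\end{proposition}

\begin{proof}
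For a survival function of type II, substitution shows that (\ref{ab}) and (\ref{d}) satisfy (\ref{strong}). There are no other choices, because by Pexider's equation every similarity is a homothety in the coordinates $(A,B)$.

Conversely, let $\cV=\Rp^2$. By (V2), $\varphi$ is strictly increasing in each variable, so there are no cuts. Lemma \ref{L_delay} excludes $\cK=\{\id\}$, and Lemma \ref{L_arch} applies.
\end{proof}

\begin{remark}
If all time changes are the identity, then (\ref{ab}) gives $c(s,0)=c(0,t)=1$. So $A$ and $B$ are additive, hence linear, and we recover Proposition 3.1 of Mulinacci and Ricci (2025).
\end{remark}

\subsection{The weak bivariate functional equation: solutions without cuts}

\begin{proposition}\label{P_weak}
A bivariate survival function $\bar F$ without cuts satisfies (\ref{weak}) if and only if it is of type I, II or III. Every choice of the data in (\ref{typeII}) and (\ref{typeIII}), subject to the conditions stated there, gives a survival function without cuts.
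\end{proposition}

\begin{proof}
Let $\bar F$ be of type I, and put $\gamma_t=\bar G(A(t),A(t))$. By (\ref{LMP}), equation (\ref{weak}) holds with
$$a_t(x)=b_t(x)=A^{-1}\big(A(x+t)-A(t)\big),\qquad d_t(u)=\frac{h(\gamma_th^{-1}(u))}{h(\gamma_t)} .$$
Type II is covered by Proposition \ref{P_strong}. For type III, write $\ell(u,v)=\lambda_1u+\lambda_2v+\lambda_0\max\{u-1,v\}$ and $c=1+B(t)-A(t)>0$. Then
$$\ell\big(A(t)+cu,\,B(t)+cv\big)=\ell\big(A(t),B(t)\big)+c\,\ell(u,v),\qquad u,v\ge0 .$$
So (\ref{weak}) holds with (\ref{ab}) and (\ref{d}), taken at $s=t$ and at this value of $c$.

Conversely, let $\bar F$ be a solution without cuts that is not of type I. By Lemma \ref{L_dich}, $\cV$ contains a square $[0,\varepsilon]^2$. If $\cK\ne\{\id\}$, then $\bar F$ is of type II by Lemma \ref{L_arch}. If $\cK=\{\id\}$, it is of type III by Lemma \ref{L_delay}.

Finally, $\ell$ is non-decreasing and satisfies $\ell(u,v)+\ell(u',v')\le\ell(u,v')+\ell(u',v)$ for $u\le u'$ and $v\le v'$. The same is true of $u+v$. Composition with a convex decreasing $\psi$ therefore gives a 2-increasing function. Its marginals decrease continuously and strictly from $1$ to $0$. It is strictly decreasing in its first variable, so it has no cuts.
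\end{proof}

Type I consists of the survival functions for which $(A(X),A(Y))$ satisfies the weak equation in (\ref{MR}) for some time change $A$. Conditions on $h$ and $\bar G$ under which $h(\bar G)$ is a survival function are discussed in Ricci (2024); we do not study them here. When $a_t=b_t=\id$, the translations form a flow, and the last step of Lemma \ref{L_dich} applies with $A=\id$. This is Proposition 3.2 of Mulinacci and Ricci (2025).

\begin{remark}\label{R_distinct}
Types II and III do not reduce to type I. In both, $\varphi$ is additive around the diagonal, in coordinates proportional to $A$ and $B$. If $\bar F$ is also of type I, it has a flow that preserves the diagonal and whose vertices fill it. By Pexider's equation this flow consists of homotheties of the $(A,B)$-plane, so its orbits are straight. Hence $B/A$ must be constant on $(0,\infty)$.

Moreover, type III is never of type II. Otherwise Pexider's equation, applied along the diagonal, would give $\bar F=\psi(\lambda_1A+(\lambda_0+\lambda_2)B)$ everywhere, which is false where $A>B+1$.
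\end{remark}

\begin{example}
Take $\psi(z)=e^{-z}$ in (\ref{typeIII}). Then $(A(X),B(Y))$ is distributed as
$$\big(\min(T_1,T_0+1),\ \min(T_2,T_0)\big),$$
where the $T_i$ are independent exponential variables with rates $\lambda_i$ (and $T_2=\infty$ if $\lambda_2=0$). The common shock ends the second life at once, and the first after a unit delay. For instance,
$$\bar F(x,y)=\exp\big(-x-y^2-\max\{x-1,y^2\}\big)$$
satisfies the weak equation with a power distortion, as in Kaminsky's equation:
$$\frac{\bar F(x+t,y+t)}{\bar F(t,t)}=\bar F\left(\frac x{\phi(t)},\ \sqrt{\frac{y^2+2ty}{\phi(t)}}\right)^{\phi(t)},\qquad\phi(t)=1-t+t^2 .$$
By Remark \ref{R_distinct}, it is neither of type I nor of type II.
\end{example}

\subsection{The weak bivariate functional equation: solutions with cuts}

Let $E\subset\Rp$ be closed, unbounded and well ordered, with $0\in E$. Put $\nu(t)=\min(E\cap(t,\infty))$. The intervals $I_e=[e,\nu(e))$, $e\in E$, partition $\Rp$. We say that $\bar F$ is an {\it ordinal sum over $E$} if $X$ and $Y$ almost surely fall in the same interval $I_e$.

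The {\it block} $\bar F^{(e)}$ is the survival function of $(\tau_e(X),\tau_e(Y))$ given $X\in I_e$, where $\tau_e:I_e\to\Rp$ is an increasing bijection. The choice of $\tau_e$ does not affect what follows. Two survival functions $\bar F'$ and $\bar F''$ are {\it equivalent} if $\bar F'(x,y)=d(\bar F''(a(x),b(y)))$ for a distortion $d$ and time changes $a,b$.

\begin{proposition}\label{P_cuts}
A bivariate survival function $\bar F$ with at least one cut satisfies (\ref{weak}) if and only if one of the following holds.
\begin{enumerate}
\item $X=Y$ almost surely.
\item $\bar F$ is an ordinal sum over a set of order type $\omega^\gamma$, where $\gamma\ge1$ is a countable ordinal, and its blocks are mutually equivalent survival functions without cuts, each of type I, II or III.
\end{enumerate}
\end{proposition}

\begin{proof}
If $X=Y$, then $\bar F(x,y)=\bar F_1(\max(x,y))$ is of type I, so it is a solution. From now on let $\PP(X\ne Y)>0$.

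For an ordinal sum over $E$ and $\max(x,y)\in I_e$, we have
\begin{equation}\label{osum}
\bar F(x,y)=\bar F(x\vee e,y\vee e)=\bar F_1(\nu(e))+\PP(X\in I_e)\,\bar F^{(e)}\big(\tau_e(x\vee e),\tau_e(y\vee e)\big).
\end{equation}
Call two squares $[s,\nu(s))^2$ and $[t,\nu(t))^2$ {\it similar} if (\ref{sim}) holds on the first for some increasing bijections $\alpha,\beta$ between their sides and $\delta$ between the ranges of $\varphi$ on them. By (\ref{osum}), the blocks are mutually equivalent solutions of (\ref{weak}) if and only if all the squares $[t,\nu(t))^2$, $t\ge0$, are similar. Recall also that a non-empty well ordered set without a maximum is isomorphic to each of its non-empty final segments if and only if its order type is $\omega^\gamma$ with $\gamma\ge1$. Well ordered subsets of $\mathbb R$ are countable.

Assume {\it 2}. Fix $t\in I_{e_0}$, and let $\iota$ be the order isomorphism of $E$ onto $E\cap[e_0,\infty)$. By Proposition \ref{P_weak}, all the squares above are similar. Choose maps sending $I_0^2$ onto $[t,\nu(t))^2$ and, for $e>0$, sending $I_e^2$ onto $I_{\iota(e)}^2$. They glue to increasing bijections $\alpha,\beta:\Rp\to[t,\infty)$ and $\delta:\Rp\to[\varphi(t,t),\infty)$. Equation (\ref{sim}) holds on each $I_e^2$, and hence everywhere by the first equality in (\ref{osum}). So $(t,t)\in\cV$.

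Conversely, let $\bar F$ be a solution, and let $E$ consist of $0$ and the cuts. By Lemma \ref{L_cuts}, $\bar F$ is an ordinal sum over $E$, and for $e\in E$ the similarity $g_e$ gives an isomorphism of $E$ onto $E\cap[e,\infty)$. The same Lemma shows that $g_t$ maps $I_0^2$ onto $[t,\nu(t))^2$, so all these squares are similar. The blocks have continuous and strictly decreasing marginals. They are positive because $\bar F$ is strictly decreasing along the diagonal. They have no cuts, since a cut of a block would give a cut of $\bar F$ outside $E$. Proposition \ref{P_weak} now gives their form.
\end{proof}

\begin{example}
Let $N$ be geometric on $\{0,1,2,\dots\}$ and let $U,V$ be uniform on $(0,1)$, all independent. The pair $(N+U,N+V)$ is an ordinal sum of order type $\omega$, with identical blocks of type II. It therefore satisfies (\ref{weak}).
\end{example}

\section{Dependence structure of the residual lifetimes}\label{S_dep}

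Let $\mathbf X_{s,t}=[X-s,Y-t\mid X>s,Y>t]$, and let $C_{s,t}$ be its survival copula. We say that $C_{s,t}$ is a {\it distortion of $C$} if
\begin{equation}\label{cop}
C_{s,t}(u,v)=d\big(C(d^{-1}(u),d^{-1}(v))\big)
\end{equation}
for some distortion $d$, which may depend on $(s,t)$. Mulinacci and Ricci (2025) observe that their weak solutions satisfy (\ref{cop}) for $s=t$, and they base their study of dependence on this formula. The results above identify the models in which it holds.

\begin{proposition}\label{P_cop}
\begin{enumerate}
\item Let $\bar F$ be as in Section \ref{S_prel}, and assume that both components of $\mathbf X_{t,t}$ have support $\Rp$ for every $t$. Then $C_{t,t}$ is a distortion of $C$ for every $t\ge0$ if and only if $\bar F$ is one of the solutions listed in Propositions \ref{P_weak} and \ref{P_cuts}.
\item Let $\bar F$ be as in Section \ref{S_prel} and strictly decreasing in each variable. Then $C_{s,t}$ is a distortion of $C$ for all $s,t\ge0$ if and only if $C$ is Archimedean.
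\end{enumerate}
\end{proposition}

\begin{proof}
Fix a threshold $(s,t)$, with $s=t$ in case {\it 1}. Let $\bar R_1,\bar R_2$ be the marginal survival functions of $\mathbf X_{s,t}$. They are continuous and strictly decreasing.

If (\ref{strong}) holds at $(s,t)$ with data $d,a,b$, then $\bar R_1(x)=d(\bar F_1(a(x)))$ and $\bar R_2(y)=d(\bar F_2(b(y)))$, which gives (\ref{cop}). Conversely, if (\ref{cop}) holds, then
$$a(x)=\bar F_1^{-1}\big(d^{-1}(\bar R_1(x))\big),\qquad b(y)=\bar F_2^{-1}\big(d^{-1}(\bar R_2(y))\big)$$
are time changes, and (\ref{strong}) holds at $(s,t)$. The two claims now follow from Propositions \ref{P_strong}, \ref{P_weak} and \ref{P_cuts}.
\end{proof}

\section{Conclusions}\label{S_concl}

We have solved the strong and the weak Kaminsky type equations with an arbitrary distortion and two arbitrary time changes, for positive bivariate survival functions with continuous and strictly decreasing marginals. The strong equation characterizes Archimedean dependence. The weak equation has three kinds of solutions beyond the common time changes of those of Mulinacci and Ricci (2025): Archimedean models with unrelated marginals, delayed common shock models, and ordinal sums.

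The results are specific to two lives. The trivariate survival function $e^{-x}(1+y+z)^{-1}$ satisfies the analogue of (\ref{strong}), with linear time changes and no distortion, although its copula is not Archimedean. We have not attempted the classification in higher dimensions.

\end{document}
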